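# ON ACCELERATING RELAXATION METHODS BY CHANGING ONE MULTIPLIER AT A TIME

Claude

*Autonomous unpublished manuscript*

Consider a linear problem with $n$ constraints and integer data, whose columns are known only through an exact Lagrangian oracle. We give a randomized method in which the sum of past gradients decides when a single multiplier is changed. After an expected $\tilde O(n/\varepsilon)$ changes, with $O(n)$ words of working memory, it proves infeasibility or meets the constraints with componentwise relative error $\varepsilon$ and absolute error $\eta$. The magnitude of the data and $1/\eta$ enter only through logarithms. Homogeneous inequalities with margin $\rho$ are solved with $\tilde O(n/\rho)$ changes, whereas order $n/\rho^2$ are necessary, for large $n$, if the oracle merely returns a violated inequality. For fractional packing with an exact oracle, the classical $\tilde O(n/\varepsilon^2)$ calls become $\tilde O(n/\varepsilon)$.

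## 1. Introduction

Let $c_k\in\mathbf R$ and $\mu_k\in\mathbf R^n$ $(k=1,\dots,K)$ be the cost and the constraint residuals of the $k$-th solution of a relaxed problem. The Lagrangian dual is

P. 1
$$\max_\pi\; w(\pi),\qquad w(\pi)=\min_k\{c_k+\pi\cdot\mu_k\}.$$

The number $K$ may be exponentially large. The data are reached through an *oracle*, which returns $c_k$ and $\mu_k$ for a minimizing index $k=k(\pi)$.

Held and Karp [13] attacked P. 1 by the relaxation method [1, 21]. Camerini, Fratta and Maffioli [6] replaced the gradient by a weighted sum of past gradients:

$$s^m=\mu_{k(\pi^m)}+\beta_m s^{m-1},\qquad \pi^{m+1}=\pi^m+t_m s^m. \tag{1}$$

They proved that suitable weights make $s^m$ point toward the optimum at least as well as the gradient, and they observed a gain on traveling salesman problems. Their comparison concerns one step. It does not say whether a sum of past gradients can reduce the order of the total work.

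In high dimension, no choice of $\beta_m$ improves the worst-case order of the number of iterations [23]. However, an iteration of (1) generally alters all $n$ multipliers, so the relaxed problem must be solved afresh. When only one multiplier is altered, its solution can often be updated cheaply. We therefore count *changes of single multipliers*, and show that in this measure a sum of past gradients does improve the order.

It is convenient to treat first the case $c_k=0$:

P. 2  Find $\pi$ with $w(\pi)=\min_k\pi\cdot\mu_k>0$, or weights $\lambda_k\ge0$ with $\sum_k\lambda_k=1$ and

$$\Big|\sum_k\lambda_k\mu_{ki}\Big|\le\varepsilon\sum_k\lambda_k|\mu_{ki}|+\eta\qquad(i=1,\dots,n). \tag{2}$$

The first answer proves that no convex combination of the $\mu_k$ vanishes. The second gives one that vanishes up to a componentwise error of the Oettli–Prager type [26]. We solve P. 2 with $\tilde O(n/\varepsilon)$ changes, for integer data and an exact oracle with a fixed tie-breaking rule. Throughout, $\tilde O$ hides powers of the logarithms of the dimensions, the magnitude of the data and the inverse tolerances.

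Price-directive methods for fractional packing [10, 11, 28] use the same kind of oracle. Their width-independent versions make $\tilde O(n/\varepsilon^2)$ calls, and the factor $\varepsilon^{-2}$ persists in recent work [18]. The lower bound of Klein and Young [17] concerns a range where $\varepsilon^{-2}<n$, so it does not exclude our result.

Better dependence on $\varepsilon$ has required other resources. Bienstock and Iyengar [3] and Nesterov [24] solve nonlinear subproblems. The methods of [2, 5, 9, 29] work with an explicit matrix or with products by it. Cutting plane methods need only $\tilde O(n)$ calls, but use quadratic memory and quadratic work per call [15]. For $\varepsilon\gg1/n$ our method needs fewer multiplier changes and less arithmetic than they do.

Two ingredients come from elsewhere. The random step length is that of event-chain Monte Carlo [20, 27]. The alternation between the motions of $s$ and $\pi$ resembles a Minkowski billiard [12]. Our analysis needs no mixing estimate: it bounds the number of changes by counting states.

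Section 2 gives the method, its properties and two lower bounds. Section 3 derives bounds for packing, covering and matroid problems.

## 2. Properties of the single-multiplier method

Assume that the $\mu_k$ are integer vectors with entries at most $U\ge1$ in absolute value. Assume also that ties are broken by a fixed rule, so that $k(\pi)$ is a function of $\pi$. For $0<\varepsilon,\eta\le1$ put

$$\ell=\lceil\log_2(2nU/(\varepsilon\eta))\rceil .$$

We first test the vectors $\pm e_i$, and may therefore assume $w(\pm e_i)\le0$ for all $i$. We then multiply every $\mu_k$ by $Z=\lceil3/\eta\rceil$, keeping the notation. It now suffices to obtain (2) with $3$ in place of $\eta$. Define

$$v(\pi)=w(\pi)-\|\pi\|_1,\qquad g(\pi)=\mu_{k(\pi)}-\operatorname{sign}\pi ,$$

where $\operatorname{sign}0=0$. The vector $g(\pi)$ is a supergradient of the concave function $v$, with entries at most $G=ZU+1$ in absolute value.

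With $C$ a sufficiently large absolute constant, set

$$N=\lceil Cn\ell^4/\varepsilon\rceil,\qquad T=8GN^2,\qquad J=\lceil\log_2G\rceil+1,$$

$$\theta=\frac1{\lceil(6+4\ln N)/\varepsilon\rceil},\qquad \kappa=\frac{\theta}{6J},\qquad \alpha=\frac{\kappa}{4G}. \tag{3}$$

For each $i$ the method keeps five integers: the multiplier $\pi_i$, the accumulated gradient $s_i$, the accumulated absolute gradient $A_i$, a scale $V_i$ and a counter $r_i$. Initially $V_i=T$ and the others are zero. The *allowance* of coordinate $i$ is always

$$b_i=\lfloor\theta V_i/(1+r_i)\rfloor .$$

A *run* has at most $T$ *rounds*. A round consists of the following *step* for $i=1,\dots,n$ in turn.

**(a)** Add $g_i(\pi)$ to $s_i$ and $|g_i(\pi)|$ to $A_i$. If $A_i>V_i$, double $V_i$. If now $|s_i|\le b_i$, the step is *quiet* and ends here.

**(b)** Otherwise make a *move* in the direction $\sigma=\operatorname{sign}s_i$. Draw an integer $D\ge0$ with $\Pr(D\ge d)=e^{-\alpha d}$ for $d=0,1,\dots$. Advance $\pi_i$ through the integers in direction $\sigma$, past the maximum of $v$ on this line. Stop at the first point where $v$ is more than $D$ below that maximum.

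**(c)** With probability $1-\kappa$, set $s_i=\sigma(b_i-u)$, where $u$ is uniform on $\{0,\dots,|g_i(\pi)|-1\}$ and $\pi$ is the new point. Such a move is *ordinary*. With probability $\kappa$, make a *reset*: increase $r_i$ by one and draw $s_i$ uniformly from the integers of the new interval $[-b_i,b_i]$.

**(d)** If $w(\pi)>0$, return $\pi$. Otherwise, if $N$ moves have been made or $\|\pi\|_1\ge4GN$, the run *fails*.

After round $T$, return as $\lambda_k$ the fraction of rounds that began with $k(\pi)=k$. A failed run is started again from the beginning. Quiet steps need no oracle call and are skipped in bulk, so the size of $T$ affects only the word length.

For large $C$ we have $\theta N\ge1$, hence $2b_i+1\ge\theta T/(N+1)\ge G$. Thus $|s_i|\le b_i$ at the end of every step.

The analysis compares the law of the process with the function

$$\nu(\pi)=e^{\alpha v(\pi)}.$$

**Lemma 1.** *Fix a line $\Gamma$ of integer points parallel to $e_i$, and a direction $\sigma$. The probability $h(\pi')$ that a move on $\Gamma$ in direction $\sigma$ ends at $\pi'$ does not depend on its starting point. It vanishes unless $\sigma g_i(\pi')<0$, and*

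$$h(\pi')\sum_{\pi\in\Gamma}(\sigma g_i(\pi))_+\,\nu(\pi)\le e^{\kappa/2}|g_i(\pi')|\,\nu(\pi'). \tag{4}$$

The scales $V_i$ depend on the past, and we remove this dependence as follows. A *schedule* prescribes each $V_i$ as a nondecreasing function of the step number $t=1,\dots,nT$, with values in $\{T,2T,\dots,2^{J-1}T\}$. A *scheduled run* follows (a)–(d) but reads the scales from the schedule.

Give each step of a scheduled run the factor $\omega/(1+\Lambda)$, where

$$\omega=\begin{cases}1&\text{for a quiet step,}\\ e^{\kappa/2}&\text{for an ordinary move,}\\ 4&\text{for a move with a reset,}\end{cases}\qquad \Lambda=\frac{|g_i(\pi)|(1+r_i)}{JV_i}. \tag{5}$$

Here $i$ is the coordinate of the step, and $\Lambda$ is evaluated at its end. Let $W_t$ be the product of the first $t$ factors.

**Lemma 2.** *For every schedule, step $t$ and state $(\pi,s,r)$,*

$$\mathbf E\big[W_t\,\mathbf 1\{\text{step } t\text{ is executed and ends in }(\pi,s,r)\}\big]\le\nu(\pi). \tag{6}$$

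**Lemma 3.** *A run fails with probability at most $1/4$.*

**Lemma 4.** *The weights returned after round $T$ satisfy (2) for the original data.*

**Theorem 1.** *For integer data and an exact oracle with fixed tie-breaking, the method solves P. 2, and its answer is always correct. It makes an expected*

$$O(n\ell^4/\varepsilon)\ \text{moves}\qquad\text{and}\qquad O(n\ell^5/\varepsilon)\ \text{oracle calls}.$$

*The arguments of consecutive calls differ in at most one coordinate. Apart from the oracle and the output, it stores $O(n)$ integers of $O(\ell)$ bits and performs an expected $\tilde O(n^2/\varepsilon)$ operations.*

Say that the system $\pi\cdot\mu_k>0$ has *margin* $\rho$ if some $\bar\pi$ satisfies $\bar\pi\cdot\mu_k\ge\rho\|\bar\pi\|\,\|\mu_k\|>0$ for all $k$. Norms without a subscript are Euclidean.

**Theorem 2.** *Keep the assumptions of Theorem 1.*

(i) *Given $\rho$, a system with margin $\rho$ is solved after an expected $O(n\rho^{-1}\log^4(2nU/\rho))$ moves.*

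(ii) *In P. 1, let the $c_k$ and a target $\bar w$ be integers of absolute value at most $U$. Let $0<\rho\le1/3$ and $0<\Delta\le1$ be given. Suppose some $\bar\pi$ with $\|\bar\pi\|_\infty\le U$ satisfies $w(\bar\pi)\ge\bar w+\Delta$ and*

$$c_k-\bar w+\bar\pi\cdot\mu_k\ge\rho\Big(|c_k-\bar w|+\sum_i|\bar\pi_i\mu_{ki}|\Big)\quad\text{for all }k. \tag{7}$$

*Then a rational $\pi$ with $w(\pi)>\bar w$ is found after an expected $O(n\rho^{-1}\log^4(nU/(\rho\Delta)))$ moves. Each move changes one numerator of $\pi$ or the common denominator.*

For an arbitrary algorithm, define the *number of changes* as the sum of the Hamming distances between consecutive oracle arguments.

**Theorem 3.** *There is a constant $c>0$ with the following property. Let $0<\rho<c$, and let $n$ be sufficiently large in terms of $\rho$. For every randomized algorithm, whatever its memory, there is a system with margin $\rho$ and integer data bounded by a polynomial in $n$ and $1/\rho$ on which, with probability at least $1/2$, the algorithm finds no solution or makes at least*

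(i) *$cn/\rho^2$ changes, if the oracle returns the first violated inequality in a fixed order;*

(ii) *$cn/\rho^{2/3}$ changes, if the oracle is exact.*

**Proofs.** All proofs are given in the Appendix.

Lemma 1 says that, under $\nu$, the mass arriving on the descending side of a line nearly matches what the motion of $s_i$ carries away. Lemma 2 concludes that probability cannot pile up in any state, even when each move is rewarded by a factor $e^{\kappa/2}$. The resets pay for this reward. The states with $w\le0$ have total mass only $e^{\tilde O(n)}$, so the process is unlikely to make more than $\tilde O(n/\kappa)$ moves among them. This gives Lemma 3. Finally, a run that lasts $T$ rounds keeps $s$ small, and hence has a small average gradient.

The classical bound for margin $\rho$ is $\rho^{-2}$ iterations [25], that is, at most $n/\rho^2$ changes. Its proof uses only that the returned inequality is violated. Theorem 3(i) shows that this bound is optimal for such an oracle, so the gain in Theorem 2 depends on exact minimization. Blanchard [4] proved a related obstruction for separation oracles under limited memory.

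Condition (7) is unaffected by rescaling the multipliers. We also note that our gain over the relaxation method is in changes. It is a gain in oracle calls only when $n$ is smaller than $1/\rho$ by logarithmic factors.

## 3. Computational consequences

The relative error in (2) makes the bounds depend on the width of a packing problem only through logarithms.

**Corollary 1.** *Let $X$ be a finite set of vectors, and let $P$ and $Q$ have $n$ rows in total. Suppose $Px$ and $Qx$ have integer entries in $[0,U]$ for all $x\in X$. Let $p$ and $q$ have integer entries in $[1,U]$. Suppose an oracle minimizes $y\cdot Px-z\cdot Qx$ over $X$ exactly, with fixed tie-breaking, for given $y,z\ge0$.*

*After an expected $O(n\varepsilon^{-1}\log^5(2nU/\varepsilon))$ calls and $\tilde O(n^2/\varepsilon)$ other operations, the method either proves that no $x\in\operatorname{conv}X$ has $Px\le p$ and $Qx\ge q$, or finds $x\in\operatorname{conv}X$ with*

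$$Px\le(1+\varepsilon)p,\qquad Qx\ge(1-\varepsilon)q .$$

When the relaxed problem asks for a minimum-weight base of a matroid, changing one weight causes at most one exchange. This makes each call cheap.

**Corollary 2.** *Let $B$ be the base polytope of a matroid. Let $P,Q,p,q$ have integer entries in $[0,U]$, and let $L$ be the total number of elements, rows and nonzero entries. For $0<\varepsilon,\eta\le1$, one can either prove that no $x\in B$ satisfies $Px+p\le Qx+q$, or find $x\in B$ with*

$$Px+p\le(1+\varepsilon)(Qx+q)+\eta\mathbf 1 ,$$

*using an expected $\tilde O(L/\varepsilon)$ evaluations of the rank function. For the spanning tree polytope of a graph, the expected running time is $\tilde O(L/\varepsilon)$.*

Consider the linear relaxation of the minimum spanning tree problem with degree bounds or other packing constraints, with positive integer costs and bounds. Treat the cost as one more row and bisect on its value. Corollary 2 meets all bounds, and the optimal cost, within a factor $1+\varepsilon$ in expected time $\tilde O(L/\varepsilon)$. Chekuri, Quanrud and Torres [8], who also use dynamic spanning trees, obtained $\tilde O(L/\varepsilon^2)$.

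The corollary also covers the linear relaxation of weighted intersection of $d$ matroids on $m$ elements, with nonnegative integer weights. Bounds for $d=3$ were studied in [7]. Take the direct sum of the matroids, and add a two-element component of rank one for each variable $y_e\in[0,1]$. Impose $y\le x^{(j)}$ for $j=1,\dots,d$ and a lower bound on the weight of $y$. The output yields an exactly feasible vector $(y-\eta\mathbf 1)_+/(1+\varepsilon)$. With $\eta=\varepsilon/(mU)$ and bisection, its weight is $1-O(\varepsilon)$ times the fractional optimum. The expected number of rank evaluations is $\tilde O(dm/\varepsilon)$.

Table 1

| Problem | Quantity counted | Earlier bound | This paper |
|---|---|---|---|
| Inequalities with margin $\rho$ | multiplier changes, linear memory | $O(n/\rho^2)$ [25] | $\tilde O(n/\rho)$ |
| Fractional packing | oracle calls, $\tilde O(n)$ work each | $\tilde O(n/\varepsilon^2)$ [10, 11] | $\tilde O(n/\varepsilon)$ |
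| Spanning trees with packing constraints | time for the linear relaxation | $\tilde O(L/\varepsilon^2)$ [8] | $\tilde O(L/\varepsilon)$ |

The new bounds are expectations and contain powers of $\log U$. The earlier packing methods tolerate approximate oracles, which our analysis does not.

## 4. Conclusions

A sum of past gradients can reduce the order of the work of Lagrangian relaxation. In (1) the sum is the step direction. Here it determines which multiplier changes, when, and in which direction. With an exact oracle this replaces $\varepsilon^{-2}$ by $\varepsilon^{-1}$, with linear memory and no assumption on the structure of the relaxed problem.

For large $n$, the best exponent of $1/\rho$ in the number of changes lies between $2/3$ and $1$; we have not determined it. We do not know whether randomization is necessary. The parameters (3) were chosen for the proof, and no numerical experiments have been made.

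## Appendix

**Proof of Lemma 1.** Parametrize $\Gamma$ by $x=\sigma\pi_i\in\mathbf Z$. Let $\varphi(x)$ and $\gamma(x)$ be the values of $v$ and $\sigma g_i$ there. Then $\varphi$ is concave and integer-valued, and

$$\varphi(x+1)-\varphi(x)\le\gamma(x)\le\varphi(x)-\varphi(x-1),\qquad |\varphi(x)-\varphi(x-1)|\le G. \tag{8}$$

Since $w(\pm e_i)\le0$, for either sign of $\pi_i$ some $k$ has $\pi_i\mu_{ki}\le0$. Therefore

$$\varphi(x)\le G\sum_{j\ne i}|\pi_j|-|x|. \tag{9}$$

So $\varphi$ has a maximum $\varphi^*$ and a largest maximizer $x_0$, and the move is well defined.

By (8), $\gamma(x)<0$ for $x>x_0$. For $x\le x_0$,

$$\gamma(x)_+e^{\alpha\varphi(x)}\le\big(\varphi(x)-\varphi(x-1)\big)e^{\alpha\varphi(x)}\le\frac{e^{\alpha G}}{\alpha}\big(e^{\alpha\varphi(x)}-e^{\alpha\varphi(x-1)}\big).$$

Summation shows that the sum in (4) is at most $e^{\alpha G}e^{\alpha\varphi^*}/\alpha$.

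A move starts where $\gamma>0$, because $s_i$ has just left its interval in direction $\sigma$. It ends at $x>x_0$ exactly when $\varphi^*-\varphi(x-1)\le D<\varphi^*-\varphi(x)$. By (8) the probability of this event is

$$e^{-\alpha\varphi^*}\big(e^{\alpha\varphi(x-1)}-e^{\alpha\varphi(x)}\big)\le\alpha e^{\alpha G}e^{-\alpha\varphi^*}|\gamma(x)|e^{\alpha\varphi(x)}.$$

Multiplying the two bounds gives (4), since $2\alpha G=\kappa/2$. ∎

**Proof of Lemma 2.** Let $f_t(\pi,s,r)$ be the left side of (6). We use induction on $t$. At $t=0$ the only state has mass $1=\nu(0)$.

In a scheduled run, the transition probabilities depend only on $t$ and $(\pi,s,r)$. Stopping only removes mass. Let step $t$ concern coordinate $i$, and fix a final state $(\pi',s',r')$. Put $g'=g_i(\pi')$, and let $b$ and $\Lambda$ be the allowance and the quantity (5) in this state.

If $g'=0$, no move ends at $\pi'$. There is at most one quiet predecessor, so $f_t\le\nu(\pi')$.

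Suppose $g'\ne0$. By Lemma 1, a move ending at $\pi'$ has direction $\sigma=-\operatorname{sign}g'$. Let

$$I=\{\sigma(b-u):u=0,\dots,|g'|-1\}.$$

We bound the three contributions to $(1+\Lambda)f_t(\pi',s',r')$.

*Quiet steps.* The only candidate predecessor is $(\pi',s'-g'e_i,r')$. It contributes at most $\nu(\pi')$. If $s'_i\in I$, then $|s_i'-g'|>b$. Since the schedule is nondecreasing, that predecessor is impossible and the contribution is zero.

*Ordinary moves.* These contribute only if $s_i'\in I$. A predecessor agrees with the final state outside $(\pi_i,s_i)$. For each $\pi$ on the line, at most $(\sigma g_i(\pi))_+$ values of $s_i$ cause a move in direction $\sigma$. By induction and (4), the contribution is at most

$$e^{\kappa/2}\cdot\frac{1-\kappa}{|g'|}\cdot e^{\kappa/2}|g'|\nu(\pi')\le\nu(\pi').$$

*Resets.* The same count applies, with counter $r_i'-1$ in the predecessor. We have $2b+1\ge\theta V_i/(1+r_i')$ and $4e^{\kappa/2}\le6$. The contribution is therefore at most

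$$4\cdot\frac{\kappa}{2b+1}\cdot e^{\kappa/2}|g'|\nu(\pi')\le\frac{6\kappa|g'|(1+r_i')}{\theta V_i}\,\nu(\pi')=\Lambda\nu(\pi').$$

At most one of the first two contributions is nonzero. The total is thus at most $(1+\Lambda)\nu(\pi')$. ∎

**Proof of Lemma 3.** An actual run coincides with the scheduled run that uses the same random choices and the scales of that actual run, kept constant after it stops. It suffices to sum, over schedules and steps $t$, the probability of the following event $F$: the scheduled run fails at step $t$, and $A_i\le V_i$ for all $i$ at the end of every step up to $t$.

Suppose $F$ occurs, with $M\le N$ moves and $R=\sum_ir_i$ resets. The increments of $A_i$ made at a given value of $V_i$ sum to at most that value. There are $J$ possible values. Hence the sum of $\Lambda$ over quiet steps is at most

$$\sum_i(1+r_i)=n+R .$$

Its sum over moves is at most $NG(N+1)/T\le1$. Since $4e^{-\kappa/2}\ge e$,

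$$W_t\ge e^{\kappa M/2}\,(4e^{-\kappa/2})^R\,e^{-n-R-1}\ge e^{\kappa M/2-n-1}.$$

At a failure, $M=N$ or $\alpha\|\pi\|_1\ge\kappa N$. In both cases

$$W_t\,e^{\alpha\|\pi\|_1/2}\ge e^{\kappa N/2-n-1}. \tag{10}$$

Moreover $w(\pi)\le0$ at a failure, so $\nu(\pi)\le e^{-\alpha\|\pi\|_1}$. Each $s_i$ has at most $GT$ possible values and each $r_i$ at most $N+1$. Also $\sum_{x\in\mathbf Z}e^{-\alpha|x|/2}\le5/\alpha$. Multiply (6) by $e^{\alpha\|\pi\|_1/2}$ and sum over the states with $w(\pi)\le0$. With (10), this gives

$$\Pr(F)\le e^{n+1-\kappa N/2}\big(5GT(N+1)/\alpha\big)^n .$$

A schedule is determined by the first step, if any, at which each $V_i$ reaches each of its $J-1$ higher levels. So there are at most $(nT+1)^{nJ}$ pairs of a schedule and a step.

By (3), $J=O(\ell)$, and the logarithms of $N$, $nT$ and $1/\alpha$ are $O(\ell+\ln C)$. The failure probability is therefore at most

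$$\exp\Big(c_1n\ell^2(1+\ln C)-c_2\frac{Cn\ell^2}{1+\ln C}\Big),$$

with absolute constants $c_1,c_2>0$. For large $C$ this is below $1/4$. ∎

**Proof of Lemma 4.** Work with the scaled data. Put $\bar\mu=\sum_k\lambda_k\mu_{ki}$ and $\bar a=\sum_k\lambda_k|\mu_{ki}|$. Let $S$ be the sum of all increments added to $s_i$ in (a).

In a round without a move, the increment differs by at most $1$ from $\mu_{ki}$, where $k$ is the index at the start of the round. In each of the at most $N$ other rounds, it differs by at most $2G$. Since $2GN\le T/4$,

$$|S-T\bar\mu|\le\tfrac54T,\qquad A_i\le T\bar a+\tfrac54T. \tag{11}$$

Let $V$ be the final value of $V_i$. In (c), an ordinary move alters $s_i$ by at most $2G$. The $j$-th reset of coordinate $i$ alters it by at most $G+2\theta V/j$. The final $|s_i|$ is at most $\theta V$. Hence

$$|S|\le2GN+\theta V(3+2\ln N)\le\tfrac14T+\tfrac12\varepsilon V .$$

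The doubling rule gives $V\le\max(T,2A_i)$, so $V/2\le T\bar a+\frac54T$. With (11) we obtain $|\bar\mu|\le\varepsilon\bar a+3$. Division by $Z$ gives (2). ∎

**Proof of Theorem 1.** Correctness follows from (d) and Lemma 4, whatever the random choices.

The draws of one move can be made from $O(\ell)$ random bits, with results of $O(\ell)$ bits, within total variation distance $1/(4N)$ of their prescribed law. By Lemma 3 a run then fails with probability at most $1/2$. The expected number of runs is at most two, and each has at most $N$ moves.

Before a move, $\|\pi\|_1<4GN$ and $v(\pi)\ge-G\|\pi\|_1$. By (9), the maximizer and the end point of the move satisfy $|x|\le2G\|\pi\|_1+D+1$. Two bisections on the concave function $\varphi$ find them with $O(\ell)$ calls, all on the same coordinate line. The preliminary tests, and each return to $\pi=0$, need $O(n)$ further single changes. All numbers have $O(\ell)$ bits.

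While $g_i(\pi)$ is constant, $s_i$ and $A_i$ are linear in the number of rounds. The next step at which coordinate $i$ requires a doubling or a move is thus found by division. Keep these step numbers in a heap. Update a coordinate only when its event occurs or its $g_i$ changes. A run has at most $nJ$ doublings, and a move that alters $d$ entries of $g$ needs $O(d+1)$ heap operations. The weights are written out as one index and one count of rounds per move. This gives the stated bounds. ∎

**Proof of Theorem 2.** Suppose some $\bar\pi$ satisfies, for every $k$,

$$\bar\pi\cdot\mu_k\ge2\varepsilon\sum_i|\bar\pi_i\mu_{ki}|,\qquad \bar\pi\cdot\mu_k>2\eta\|\bar\pi\|_1. \tag{12}$$

Then (2) is impossible. Indeed, multiplying (2) by $|\bar\pi_i|$ and summing would give $\sum_k\lambda_k\bar\pi\cdot\mu_k<\sum_k\lambda_k\bar\pi\cdot\mu_k$. So the method must return a solution of the inequalities.

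For (i), take $\varepsilon=\rho/2$ and $\eta=\rho/(3n)$. Condition (12) follows from the Cauchy–Schwarz inequality and $\|\mu_k\|\ge1$.

For (ii), use variables $(\pi_0,\pi)\in\mathbf Z^{n+1}$. Take the columns $(c_k-\bar w,\mu_k)$ together with the $2n$ columns $nU(2U,\pm e_i)$. If $\pi_0>0$, a minimizing column is found by one call to the oracle of P. 1 at $\pi/\pi_0$. If $\pi_0\le0$, the best added column has value $-nU(2U|\pi_0|+\|\pi\|_\infty)$ and is itself a minimizer.

At $(1,\bar\pi)$, each added column has value at least $1$, and at least one third of the sum of the absolute values of its terms. Also $\|(1,\bar\pi)\|_1\le2nU$. So (12) holds with $\varepsilon=\rho/2$ and $\eta=\Delta/(5nU)$. The added columns force $\pi_0>0$ in the returned solution, and then $w(\pi/\pi_0)>\bar w$. ∎

**Proof of Theorem 3.** We combine Nemirovski's chain of hidden directions [22] with a wall around a subspace, as in [19].

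Kashin's theorem [16] gives an absolute constant $c_0\in(0,1)$ and a subspace $E\subset\mathbf R^n$ of dimension $\lfloor n/2\rfloor$ on which $\|y\|_1\ge c_0\sqrt n\|y\|$. Let $z$ have at most $c_0^2n/4$ nonzero entries, and let $y$ be its projection on $E$. The part of $y$ outside the support of $z$ has $1$-norm at least $c_0\sqrt n\|y\|/2$. Hence

$$\|y\|\le(2/c_0)\operatorname{dist}(z,E). \tag{13}$$

*The system.* Let $H\ge2$ be an integer and $h=1/(4\sqrt H)$. In case (i) put $\delta=h_j=h$. In case (ii) put $\delta=h/H$ and $h_j=(H+1-j)\delta$. Let $\tau=c_0\delta/160$.

Fix a unit vector $a_0\in E$. Draw $a_1,\dots,a_H$ independently and uniformly from the unit sphere of $E\cap a_0^\perp$. The columns are, in this order:

- the *wall* columns $16a_0-8u$, for $u$ in a finite $\frac12$-net of the unit sphere of $\mathbf R^n$;
- the *wall* columns $16a_0-8u/\tau$, for $u$ in a finite $\frac12$-net of the unit sphere of $E^\perp$;
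- the *chain* columns $a_j-h_ja_0$, for $j=1,\dots,H$.

Round every entry to the nearest multiple of $1/\lceil16\sqrt n/\tau\rceil$. Each column moves by at most $\tau/16$, and clearing the denominator gives polynomially bounded integers. The exact oracle returns the first minimizer.

With probability tending to one as $n\to\infty$, we have $|a_j\cdot a_l|\le1/(3H)$ for all $j\ne l$. Then $\bar\pi=a_0+3h\sum_{j\ge1}a_j$ has norm at most $4/3$. Before rounding, the three kinds of columns have values at least $16/3$, $16$ and $h$ at $\bar\pi$. Their norms are at least $1$, and at most $24$, $24/\tau$ and $5/4$ respectively. The margin is thus at least $\tau/2$ before rounding and $\tau/4$ after it. Choose the largest $H$ with $\tau/4\ge\rho$. It has order $\rho^{-2}$ in case (i) and $\rho^{-2/3}$ in case (ii).

*Order of discovery.* Write $\pi_0=a_0\cdot\pi$ and $\beta(\pi)=\max\{\|\pi\|,\operatorname{dist}(\pi,E)/\tau\}$. Call $\pi$ *inner* if $0<\beta(\pi)\le8\pi_0$. At a nonzero point that is not inner, some wall value is below $-1.9\beta(\pi)$, while all chain values exceed $-1.3\beta(\pi)$. So at any point that is not inner, including zero, both oracles return a violated wall inequality.

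Fix the random choices of the algorithm. We may assume that consecutive queries differ and that the answer is the last query. A run with more than $nH$ queries already makes enough changes, so consider a run with at most $nH$.

For each $j$, consider also the run against the system without chain columns $j,\dots,H$. It is independent of $a_j,\dots,a_H$. Its queries agree with the true ones up to and including the first query $q_j$ answered by a chain index at least $j$. For a uniform unit vector $a$ in a space of dimension $d$, we have $\Pr(|a\cdot\pi|>t\|\pi\|)\le2e^{-dt^2/2}$. A union bound over the first $nH$ queries of these $H$ runs gives, with probability tending to one,

$$|a_l\cdot\pi|\le\delta\|\pi\|/128\quad\text{for all }l\ge j\text{ and all queries }\pi\text{ up to }q_j. \tag{14}$$

If $q_j$ does not exist, (14) covers all queries.

At an inner query covered by (14), each chain value with $l\ge j$ is within $\delta\pi_0/8$ of $-h_l\pi_0$, rounding included. Inequality $j$ is therefore violated. In case (ii) its value is also lower than all later ones. Consequently a successful run contains inner queries $q_1,\dots,q_H$ in this order, and $q_j$ is answered by column $j$.

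*Counting changes.* Let $\pi=q_j$, $\pi'=q_{j+1}$ and $z=\pi'-\pi$. By (14), $a_j\cdot\pi\le\delta\pi_0/16$. At $\pi'$, column $j$ is satisfied in case (i), and has value no lower than column $j+1$ in case (ii). In both cases $a_j\cdot\pi'\ge\frac34\delta\pi_0'$.

Suppose $z$ has at most $c_0^2n/4$ nonzero entries. Both points are inner, so by (13) the projection of $z$ on $E$ has norm at most $\delta(\pi_0+\pi_0')/10$. Its component along $a_0$ gives $\pi_0\le2\pi_0'$. Its component along $a_j$ then gives $a_j\cdot z\le\frac3{10}\delta\pi_0'$. But the preceding paragraph gives $a_j\cdot z\ge\frac58\delta\pi_0'$, a contradiction.

The run thus makes at least $(H-1)c_0^2n/4$ changes. Averaging over the random choices of the algorithm yields a fixed system with the stated property. ∎

**Proof of Corollary 1.** Take as columns all vectors $(y-p,\,z-q)$ such that, for some $x\in X$, every $y_i\in\{(Px)_i,U\}$ and every $z_i\in\{(Qx)_i,0\}$.

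To minimize a linear function over these columns, set $y_i=U$ where its multiplier is negative and $z_i=0$ where its multiplier is positive. The remaining multipliers have the signs accepted by the given oracle, and one call determines $x$.

The convex hull of the columns consists of the vectors $(y-p,z-q)$ with $Px\le y\le U\mathbf 1$ and $0\le z\le Qx$ for some $x\in\operatorname{conv}X$. It contains zero if the system is feasible. So the first answer to P. 2 proves infeasibility.

Apply Theorem 1 with both tolerances equal to $\varepsilon/4$. In the second answer, let $\bar x,\bar y,\bar z$ be the weighted averages. Since $p_i,q_i\ge1$, (2) gives

$$\bar y-p\le\tfrac\varepsilon4(\bar y+2p),\qquad q-\bar z\le\tfrac\varepsilon4(\bar z+2q).$$

Hence $P\bar x\le\bar y\le(1+\varepsilon)p$ and $Q\bar x\ge\bar z\ge(1-\varepsilon)q$. ∎

**Proof of Corollary 2.** We first make the system sparse, using auxiliary variables in $[0,2LU]$.

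For each $x_e$, build a balanced binary tree of copies, with one leaf for each occurrence of $x_e$, and require each child to equal its parent. Compute each side of each inequality by a balanced binary tree of additions. Its leaves are the constant and the coefficients times the corresponding copies. Finally require the left side plus a slack to equal the right side.

This gives an equivalent system of $O(L)$ equations $F_i=F_i'$, whose sides are affine and nonnegative on the domain. Each equation has $O(1)$ variables, and each variable occurs in $O(1)$ equations. All trees have depth at most $d=O(\log L)$.

Apply Theorem 1, with tolerances $\varepsilon'\le1/2$ and $\eta'$, to the vectors $(F_i-F_i')_i$ at the vertices of the domain. The first answer proves infeasibility. In the second, (2) gives $|F_i-F_i'|\le\varepsilon'(F_i+F_i')+\eta'$ at the average point. Each side is then at most $\zeta$ times the other plus $2\eta'$, where $\zeta=(1+\varepsilon')/(1-\varepsilon')$.

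Passing from the left side of an original inequality to its right side crosses at most $4d+1$ layers of equations. Each layer contributes a factor $\zeta$ and an additive error $O(LU\eta')$. Thus

$$P\bar x+p\le\zeta^{4d+1}\big(Q\bar x+q+O(dLU\eta')\mathbf 1\big).$$

Taking $\varepsilon'$ and $\eta'$ to be small constant multiples of $\varepsilon/d$ and $\eta/(dLU)$ gives the required accuracy.

The oracle sets each auxiliary variable to an end of its interval, according to the sign of its coefficient. It takes $x$ to be the greedy base, with ties broken by index. Changing one multiplier changes $O(1)$ coefficients.

Suppose the weight of an element $e$ changes, where $e$ is neither a loop nor a coloop. Sort the other elements, and let $f$ end the shortest prefix that spans $e$. Let $B_0$ be the greedy base without $e$. The greedy base is $B_0-f+e$ if $e$ precedes $f$, and $B_0$ otherwise. Bisection finds $f$ with $O(\log L)$ rank evaluations. For graphs we use instead the deterministic structure of [14], which maintains a minimum spanning forest under edge insertions and deletions in $O(\log^4L)$ amortized time.

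Each call therefore changes $O(1)$ variables and $O(1)$ entries of $g$. The value $w$ and the average $\bar x$ can be maintained incrementally. With the heap from the proof of Theorem 1, each of the $\tilde O(L/\varepsilon)$ calls has polylogarithmic cost. ∎
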